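# Non-attracting Regions of Local Minima Can Be Exponentially Hard to Leave

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suboptimal local minima of neural networks are often considered harmless if they lie in a non-attracting region, a flat set that can be left without raising the loss. Petzka and Sminchisescu showed that all suboptimal minima of extremely wide networks without a bottleneck are of this kind. How long is the way out, and can such regions be recognized? We study both questions for sigmoid networks with one hidden layer and $N$ training samples. With $N-1$ or more hidden neurons, three straight segments always lead to a lower loss. With $N-2$ neurons, we construct a non-attracting region that every escape path needs length $2^{\Omega(N)}$ to leave, although an escape path exists inside a ball of polynomial radius. The bound survives an inverse polynomial increase of the loss along the way. At the same width, deciding whether a given local minimum lies in a non-attracting region is PSPACE-hard. Both results follow from one construction, which turns a puzzle on bits into a flat region of the loss surface.

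## I. Introduction

A local method that has reached a suboptimal local minimum cannot improve the loss by a small step. It may still be able to move along a direction in which the loss is constant, and descend later. Sprinkhuizen-Kuyper and Boers [2] call a connected set of local minima *non-attracting* if it can be left in this way.

Petzka and Sminchisescu [1] showed that such regions exist in deep and arbitrarily wide sigmoid networks. They also proved a positive result. If one hidden layer has more neurons than there are training samples, and the later layers do not grow, then every suboptimal local minimum lies in a non-attracting region. They argue that a method with enough exploration will eventually leave it.

In their examples the exit is found by changing a single parameter, which distributes an outgoing weight between two copies of a neuron. The definition, however, only asks that some path exists. This leaves three natural ways to improve the theory. One could lower the required width, bound the length of an escape path, or find a test that recognizes non-attracting regions in narrower networks.

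We show that all three stop at the same place. For one hidden layer and $N$ samples, a standard argument gives a short escape path as soon as there are $N-1$ neurons. With one neuron fewer, a region of local minima can be a maze. Some neurons move freely along lines in weight space, and the output weights compensate for their motion. Whether one neuron can pass a certain point depends on the positions of the others, and these dependencies can be programmed through the data.

In summary, at width $N-2$ a local minimum may have no exit, its exit may be exponentially far away along every admissible path, and it is PSPACE-hard to tell whether an exit exists. These are worst-case statements on specially designed data. They show that being non-attracting gives no quantitative guarantee by itself.

## II. Related Work

Non-increasing paths to a global minimum in extremely wide networks go back to Poston et al. [3]. They were studied further by Nguyen and Hein [4], Venturi et al. [5], Nguyen [6], and in [1]. Our Proposition 2 is the usual argument from this line of work, and we include it only to locate the threshold.

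The closest negative results concern the existence of barriers. Li, Ding and Sun [7] construct suboptimal basins in networks without biases at every width below $N$, with the activation function chosen as part of the construction. For a prescribed smooth activation function they treat a single neuron. Nguyen [8] shows that the set of global minima can be disconnected at width $N$. These results do not bound the length of a path that does exist.

Flat regions obtained by duplicating neurons were found by Fukumizu and Amari [9] and studied for deep networks in [1] and [10]. Ding, Li and Sun [11] classify their points for one hidden layer, and Wei et al. [12] analyze the training dynamics near them. For one hidden layer these regions lie in an affine set of constant loss, so a straight segment leads to any exit on that set. Our regions are of a different kind. We do use the familiar idea of creating a local minimum by prescribing the residuals, as in [7] and [13].

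Finding a global minimum is NP-hard [14] and, for suitable networks, $\exists\mathbb R$-complete [15]. PSPACE-hardness and exponentially long solutions are known for motion planning [16] and combinatorial reconfiguration [17], [18], [19]. We take our two puzzles from [19] and [20]. Our contribution is their realization in a fully connected sigmoid network with only two neurons fewer than samples. We are not aware of an earlier superpolynomial lower bound on the length of escape paths, or of a hardness result for recognizing non-attracting regions.

## III. Main Results

We consider **regression networks** with one hidden layer of $m$ neurons,
$$f(x)=c+\sum_{j=1}^m v_j\,\sigma(b_j+u_j\cdot x),\qquad \sigma(t)=\frac1{1+e^{-t}}.$$
All weights and biases are trainable, and $\mathbf w$ denotes their collection. The **data set** $(x_\alpha,y_\alpha)_{\alpha\le N}$ has pairwise different inputs. The **loss** is $\mathcal L(\mathbf w)=\sum_\alpha(f(x_\alpha)-y_\alpha)^2$. A local minimum is **suboptimal** if its loss exceeds $\inf\mathcal L$. All paths are continuous.

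### A. The Length of an Escape Path

**Definition 1** ([1], [2]). A **region of local minima** is a maximal connected set $R$ of local minima with a common loss value. It is **non-attracting** if every neighborhood of $R$ contains the starting point of a non-increasing path that ends below this value.

We call a path from $\mathbf w$ to a point of smaller loss an **escape path**. It has **tolerance** $\gamma$ if the loss stays at most $\mathcal L(\mathbf w)+\gamma$ along it.

**Proposition 2.** *Let $m\ge N-1$, let $\mathbf w$ be a local minimum of positive loss, and let $\eta>0$. Then $\mathbf w$ has a non-increasing escape path that consists of three straight segments of total length at most $(m+1)\max_j|v_j|+\eta$.*

The proof is in Appendix A. Removing one more neuron changes the picture.

**Theorem 3.** *There are constants $c_0,C>0$ with the following property. For infinitely many $N$, there is a data set of size $N$ with labels in $\{-1,0,1\}$ and inputs of norm at most $N^C$, such that the network with $N-2$ hidden neurons has $\inf\mathcal L=0$ and a suboptimal local minimum $\mathbf w_*$ satisfying:*

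1. *There is a non-increasing escape path from $\mathbf w_*$ inside the ball of radius $N^C$ around the origin. In particular, $\mathbf w_*$ lies in a non-attracting region.*
2. *Every escape path from $\mathbf w_*$ of tolerance $N^{-C}$ has length at least $2^{c_0N}$. Along it, one of the weights changes its sign at least $2^{c_0N}$ times.*

The count of sign changes shows that the bound is not caused by the scaling of the parameters. A weight changes its sign at most once on a straight segment, which gives the following consequence.

**Corollary 4.** *Any sequence of steps from $\mathbf w_*$ to a smaller loss, whose connecting segments stay below $\mathcal L(\mathbf w_*)+N^{-C}$, has at least $2^{c_0N}$ steps. This holds for all step sizes and however the steps are chosen.*

### B. Recognizing Non-attracting Regions

The inputs in our construction are real numbers. We say that real numbers are **computed in polynomial time** if their first $k$ binary digits can be approximated in time polynomial in $k$ and the size of the instance. Reductions are meant in this sense.

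**Theorem 5.** *Given a data set of size $N$ with labels in $\{-1,0,1\}$ and a suboptimal local minimum $\mathbf w_*$ of the network with $N-2$ hidden neurons, it is PSPACE-hard to decide whether $\mathbf w_*$ lies in a non-attracting region.*

*This remains true under the promise that $\mathbf w_*$ has either a non-increasing escape path or no escape path of tolerance $N^{-C}$.*

By Proposition 2, the answer is always yes at width $N-1$. The negative instances also show that the width in the path theorem of [1] cannot be lowered to $N-2$ for the sigmoid: from an open set of parameters, no non-increasing path approaches the infimum.

### C. Puzzles Inside the Loss Surface

**Definition 6.** A **puzzle** on $n\ge2$ bits consists of a starting position $z^0\in\{0,1\}^n$ with $z^0_n=0$ and of **gates**
$$g_j(z)=\sum_{i\ne j}\big(g^+_{ji}z_i+g^-_{ji}(1-z_i)\big)-\theta_j,\qquad 1\le j\le n,$$
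with non-negative integers $g^\pm_{ji},\theta_j$. A **move** flips one bit $j$ with $g_j(z)\le0$. A **solution** is a sequence of moves that ends with the first flip of bit $n$. The **size** $G$ is the maximum of $n$ and the numbers $\theta_j+\sum_i(g^+_{ji}+g^-_{ji})$.

**Theorem 7.** *From a puzzle one can compute, in time polynomial in $G$, a data set of size $N=\Theta(n)$ with labels in $\{-1,0,1\}$ and a local minimum $\mathbf w_*$ of the network with $N-2$ hidden neurons. The inputs have norm at most $G^C$, and $\mathcal L(\mathbf w_*)>\inf\mathcal L=0$. Moreover, there are $n$ weights $p_1,\dots,p_n$ of the network such that:*

1. *If the puzzle has a solution, then $\mathbf w_*$ has a non-increasing escape path inside the ball of radius $G^C$.*
2. *Every escape path from $\mathbf w_*$ of tolerance $G^{-C}$ determines a solution. The length of the path is at least half the number of moves. For $j<n$, the weight $p_j$ changes its sign at least as often as bit $j$ is flipped.*

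The remainder of the paper proves Theorem 7 and derives Theorems 3 and 5 from it.

## IV. Notation

We write $\omega=(b,u)$ for the incoming weights of a neuron and $\omega(x)=b+u\cdot x$ for its pre-activation. The output weight of a neuron $X$ is $v(X)$. We put $\mu=-c$ and $V=\sum_X|v(X)|$. The expression $a=a'\pm\Delta$ means $|a-a'|\le\Delta$.

The letter $C$ denotes absolute constants that may change between occurrences. A quantity is **polynomial** if it is at most $G^C$, and **inverse polynomial** if it is at least $G^{-C}$.

Lemma 8 below provides an even absolute constant $q$. Given a puzzle, we fix
$$J=3q+2n+6,\qquad K=3qJ,\qquad m=K+3n+2,\qquad N=K+3n+4,$$
$$\delta=\frac1{200G^2},\qquad \varepsilon=\frac{\delta}{6000m^2},\qquad \Lambda=\log\frac1\varepsilon .$$
For real numbers $p_1,\dots,p_n$ we define
$$A_j=\sigma(\Lambda(1+p_j)),\qquad B_j=\sigma(\Lambda(1-p_j)),\qquad H_j=A_j+B_j-1\in(0,1),$$
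$$\hat g_j=\sum_{i\ne j}(g^+_{ji}A_i+g^-_{ji}B_i)-\theta_j .$$
The position $p_j=2$ represents $z_j=1$, and $p_j=-2$ represents $z_j=0$. At these positions, $A_j=z_j\pm\varepsilon$, $B_j=1-z_j\pm\varepsilon$ and $H_j\le\varepsilon$. At $p_j=0$ we have $H_j\ge1-2\varepsilon$, and $H_j>3/4$ whenever $|p_j|\le1/2$.

## V. Construction of Local Minima

### A. Neurons, Samples and Labels

The $m$ neurons are:

- the **sliders** $S_1,\dots,S_n$, whose output weights we abbreviate by $v_j=v(S_j)$;
- the **registers** $P_1,Q_1,\dots,P_n,Q_n$;
- a **unit** $U$ and an **exit** $E$;
- the **fillers** $F_1,\dots,F_K$, indexed modulo $K$.

The $N$ samples are $K$ **anchors** $x_1,\dots,x_K$ and $3n+4$ **control samples**.

Let $r\in\mathbb R^N$ equal $(-1)^\alpha$ at anchor $\alpha$ and $0$ at the control samples. Let $f^*\in\mathbb R^N$ equal $1$ at one control sample $x_*$ and $0$ elsewhere. The labels are $y=f^*-r$. Put
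$$\rho(\omega)=\sum_{\alpha=1}^K(-1)^\alpha\sigma(\omega(x_\alpha)).$$
We identify $f$ with its vector of values on the samples. Since $r$ is orthogonal to $f^*$ and to the constant vector,
$$\mathcal L=K+\|f-f^*\|^2+2\sum_X v(X)\,\rho(\omega_X).\tag{1}$$

Thus we obtain a local minimum if $f=f^*$, all output weights are positive, and each $\omega_X$ is a local minimum of $\rho$ with value zero. We will arrange that slider $S_j$ has a whole line of such minima, with coordinate $p_j$, and that the other neurons cannot move.

The activations will be close to the following table. Entries that are not listed are zero.

| Sample | Activations |
|---|---|
| anchor $x_\alpha$ | $1$ at $F_{\alpha-1}$ and $F_\alpha$; $\;\phi_{\alpha j}(p_j)$ at $S_j$ |
| $x_U$ | $1$ at $U$ |
| $x_{P_j}$ | $1$ at $P_j$; $\;A_j$ at $S_j$ |
| $x_{Q_j}$ | $1$ at $Q_j$; $\;B_j$ at $S_j$ |
| $x_{S_j}$ | $1$ at $S_j$; $\;\delta g^+_{ji}$ at $P_i$; $\;\delta g^-_{ji}$ at $Q_i$; $\;\kappa_j$ at $U$ |
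| $x_E$ | $1$ at $E$ and $Q_n$; $\;1/8$ at $U$ |
| $x_F$ | $1$ at $F_2$; $\;1/2$ at $U$ |
| $x_*$ | $1/(2n)$ at all $S_j,P_j,Q_j$; $\;(1+\delta/2)/(8n)$ at $U$ |

Here
$$\kappa_j=1-\delta\sum_i(g^+_{ji}+g^-_{ji})-\frac{1-\delta\theta_j}4\in(0,1).$$
The functions $\phi_{\alpha j}$ are a side effect of the construction, and we only use three of their properties. They take values in $[0,1]$. For each $\alpha$, at most one of them is non-zero. For odd $\alpha$, we have $\phi_{\alpha j}=\phi_{\alpha+1,j}$.

### B. Storing Bits in the Incoming Weights

The input space consists of $J$ **blocks** of twelve coordinates. Within a block, inputs and weights are written as
$$\xi=(t,t^2,\dots,t^5;\ s;\ \eta_1,\dots,\eta_5;\ \zeta),\qquad w=(a_1,\dots,a_5;\ a_0;\ \beta_1,\dots,\beta_5;\ p).$$
We call $\beta_1,\dots,\beta_5$ the **bits** of the block. For a number $M$, the pair $(b,w)$ is a **rest state** if
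$$b=-M,\qquad a_1=\dots=a_5=0,\qquad a_0=1,\qquad \beta\in\{0,1\}^5,$$
and $p=0$ unless $\beta_5=1$. So the last bit releases the weight $p$.

**Lemma 8.** *There is an even absolute constant $q>128$ with the following property. For all sufficiently large $M$, there are block inputs $\xi_1,\dots,\xi_q$ of norm at most $C$, with $t_k\in[1,5]$ and $|t_k-t_{k'}|\ge e^{-CM}$ for $k\neq k'$, such that*
$$\psi(b,w)=\sum_{k=1}^q(-1)^k\sigma(b+w\cdot\xi_k)$$
*satisfies the following at every rest state.*

1. *The function $\psi$ and its gradient vanish.*
2. *If $\beta_5=0$, the Hessian is at least $e^{-CM}I$. If $\beta_5=1$, this holds for the Hessian in the coordinates other than $p$.*
3. *All pre-activations equal $-M\pm7$, with one exception. If $\beta_5=1$, they equal $-M+p$ for $k\le64$ and $-M-p$ for $64<k\le128$.*

*The inputs can be computed in time polynomial in $M$.*

The proof is in Appendix B. Applied in every block, the lemma gives exponentially many zeros of $\rho$, but all of them are nearly inactive on the anchors. Each anchor costs one sample, so it must also support one neuron if we are to reach width $N-2$.

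This is the purpose of the fillers. We use three sheared copies of the anchors. A filler is active on two anchors of opposite sign, and these lie in at most two of the copies. A remaining copy holds the filler in place.

### C. Realizing the Table

**Proposition 9.** *There are $N$ inputs in $\mathbb R^{12J}$, inverse polynomial numbers $\varrho$ and $\gamma_0$, and a set $\Omega_X$ of incoming weights for each neuron $X$, with the properties below. For a slider $S_j$, the set is a line parallel to a coordinate axis, and $p_j$ is that coordinate. For every other neuron it is a point. The* **tube** *of $X$ is the set of weights at distance at most $\varrho$ from $\Omega_X$.*

1. *We have $\rho=0$ on $\Omega_X$, $\rho\ge0$ on the tube, and $\rho\ge\gamma_0$ on its boundary.*
2. *In its tube, the activations of $X$ differ from the table by at most $\varepsilon$.*
3. *Some linear function vanishes on the control samples and is at least $1$ on the anchors.*

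*The inputs, and the coordinates of $\Omega_X$ other than $p_j$, are polynomially bounded and can be computed in polynomial time.*

The proof is in Appendix C.

### D. Limitations of the Construction

The inputs are finely tuned, their dimension is linear in $N$, and the constants are large. We make no claim about typical data or about networks with several hidden layers.

The tolerance is inverse polynomial, so a method that raises the loss by more is not covered. In the negative instances of Theorem 5 we prove a barrier of this height. We do not prove the additional property, required of *attracting* regions in [1], that all maximal descents near the region end in it. We also do not claim that the decision problem belongs to PSPACE.

## VI. Proving the Bounds on Escape Paths

The **first step** is to solve the linear equations given by the table. They determine all output weights up to the common scale $\mu$. The sample $x_*$ then determines that scale.

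**Lemma 10.** *Suppose that every neuron lies in its tube, that $V>0$, and that $|f(x)|\le\varepsilon V$ at every sample except $x_*$. Then $\mu\ne0$ and $V\le3m|\mu|$. The ratios $\nu(X)=v(X)/\mu$ and $\nu_j=v_j/\mu$ satisfy*
$$\nu_j=\tfrac14\pm\tfrac1{100},\qquad 4\nu_j=1+\delta\hat g_j\pm0.06\,\delta,\tag{2}$$
$$\nu(X)\ge\tfrac15\ \text{ for }X\ne E,\qquad \nu(E)=B_n\nu_n-\tfrac18\pm\tfrac1{100},\tag{3}$$
$$\frac{8n\,f(x_*)}\mu=1+\frac\delta2-\sum_j4\nu_jH_j\pm0.02\,\delta.\tag{4}$$

*Proof.* Put $\Delta=2\varepsilon V$. For every row of the table except the last, the sum of the entries weighted by the output weights is $\mu\pm\Delta$. The rows of the control samples give, in order,
$$v(U)=\mu\pm\Delta,\qquad v(P_j)=\mu-A_jv_j\pm\Delta,\qquad v(Q_j)=\mu-B_jv_j\pm\Delta,$$
$$v_j=\frac{1-\delta\theta_j}4\,\mu+\delta\sum_i(g^+_{ji}A_i+g^-_{ji}B_i)\,v_i\pm3\Delta,\tag{5}$$
$$v(E)=B_nv_n-\frac\mu8\pm3\Delta,\qquad v(F_2)=\frac\mu2\pm2\Delta.$$

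For odd $\alpha$, subtracting the rows of anchors $\alpha$ and $\alpha+1$ gives $v(F_{\alpha+1})=v(F_{\alpha-1})\pm2\Delta$. Hence every even filler has weight $\mu/2\pm K\Delta$. The row of anchor $\alpha$ then gives
$$v(F_\alpha)=\frac\mu2-\sum_j\phi_{\alpha j}v_j\pm(K+1)\Delta\qquad(\alpha\text{ odd}),$$
where at most one term of the sum is non-zero.

Since $\delta G\le1/200$, equation (5) implies $\max_j|v_j|\le|\mu|/2+4\Delta$. Consequently, every output weight is at most $2|\mu|+2m\Delta$ in absolute value. Summing gives $V\le2m|\mu|+4m^2\varepsilon V$, and so $V\le3m|\mu|$. In particular, $\mu\ne0$ and
$$\Delta':=\frac{\Delta}{|\mu|}\le\frac\delta{1000m}.$$

Now $|\nu_i|\le1$, and (5) gives $\nu_j=\frac14\pm2\delta G$. Inserting this into (5) once more yields
$$\nu_j=\frac{1+\delta\hat g_j}4\pm(2\delta^2G^2+3\Delta').$$
As $2\delta^2G^2=\delta/100$, this proves (2). The formulas for the other weights then give (3).

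Finally, $\nu(P_j)+\nu(Q_j)+\nu_j=2-\nu_jH_j\pm2\Delta'$. Substituting this into the last row gives (4) with error at most $14n\Delta'$. ∎

Equation (4) contains the mechanism. To have $f(x_*)=1$ with positive weights, its right side must be positive. A slider passing through $p_j=0$ subtracts about $1+\delta\hat g_j$ from the available $1+\delta/2$. This is possible when its gate is open. When the gate is closed, the output weights diverge before the slider arrives.

The **second step** is to construct the local minimum and its escape path. Call $p\in\mathbb R^n$ **legal** if all coordinates equal $\pm2$, except possibly one coordinate $p_j$ whose gate satisfies $g_j(z)\le0$ at the bits $z$ represented by the others.

**Lemma 11.** *Let $p$ be legal, and let every neuron lie in its set $\Omega_X$, with slider positions $p$. Then there is a unique choice of output weights and output bias with $f=f^*$. It depends continuously on $p$ and is polynomially bounded. All output weights other than $v(E)$ are positive. The weight $v(E)$ is positive if $p_n\le0$ and negative if $p_n=2$.*

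*Proof.* Under the assumptions of Lemma 10, we have $H_i\le\varepsilon$ for each slider at $\pm2$, and $\hat g_j\le G\varepsilon$ for the possible exception. So (2) gives $\sum_i4\nu_iH_i\le1+0.1\delta$, and (4) gives
$$\frac{8n\,f(x_*)}{\mu}\ge\frac\delta3.\tag{6}$$

In particular, $f$ cannot vanish on all samples unless $V=0$ and $c=0$. The $m$ activation vectors and the constant vector are therefore linearly independent. These $N-1$ vectors are orthogonal to $r$, because $\rho$ vanishes on each $\Omega_X$. Hence they form a basis of $r^\perp$, which contains $f^*$. This proves existence, uniqueness and continuity.

For this solution, (6) gives $0<\mu\le24n/\delta$, and $V\le3m\mu$. The signs follow from (2) and (3). Indeed, $B_n\ge1-\varepsilon$ for $p_n\le0$, which gives $\nu(E)\ge1/10$, while $B_n\le\varepsilon$ for $p_n=2$. ∎

We define $\mathbf w_*$ by Lemma 11 with $p_j=4z^0_j-2$. By (1) and Proposition 9, it is a local minimum with loss $K$.

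The **third step** is to show that no path of small tolerance can break the rules of the puzzle. Put
$$\gamma=\min\Big\{\frac{\varepsilon^2}4,\ \frac{\gamma_0}{60m}\Big\}.$$

**Lemma 12.** *Consider a path from $\mathbf w_*$ on which $\mathcal L\le K+\gamma$. The following hold up to and including the first time at which $p_n=0$, or throughout if there is no such time.*

1. *The loss is at least $K$.*
2. *Whenever $p_j=0$, all other sliders satisfy $|p_i|>1/2$, and $g_j(z)\le0$ for the bits $z_i=\mathbf 1[p_i>0]$.*

*Proof.* Let $\mathcal T$ be the closed set of parameters at which every neuron lies in its tube and all output weights are non-negative. By (1), the loss is at least $K$ on $\mathcal T$. Consider a point of $\mathcal T$ with $\mathcal L\le K+\gamma$ and $p_n\le0$.

Equation (1) gives $\|f-f^*\|\le\varepsilon/2$. Therefore $V\ge f(x_*)-f(x_U)\ge1/2$, and Lemma 10 applies. Since $v(U)\ge0$ and $\nu(U)>0$, we have $\mu>0$, and so $\mu\ge V/(3m)\ge1/(6m)$. By (3), every output weight is at least $1/(60m)$.

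A neuron on the boundary of its tube would thus contribute at least $2\gamma_0/(60m)>\gamma$ to (1), which is impossible. So the point lies in the interior of $\mathcal T$. It follows that the path cannot leave $\mathcal T$ before or at the first zero of $p_n$. This proves the first statement.

At all these times $f(x_*)>0$ and $\mu>0$, so (4) gives
$$\sum_i4\nu_iH_i\le1+0.52\,\delta.$$
Two sliders with $|p_i|\le1/2$ would contribute more than $2\cdot0.96\cdot\frac34$, which is too much.

If $p_j=0$, then (2) gives $4\nu_jH_j\ge1+\delta\hat g_j-0.07\delta$, and hence $\hat g_j\le0.59$. Moreover, $A_i\ge z_i-\varepsilon$ and $B_i\ge1-z_i-\varepsilon$ for $i\neq j$. So $g_j(z)\le\hat g_j+G\varepsilon<1$. As $g_j(z)$ is an integer, it is at most zero. ∎

*Proof of Theorem 7.* We first check the properties of the instance. The inputs are pairwise different. Otherwise a vector with two non-zero entries would be orthogonal to the basis of $r^\perp$ found in Lemma 11.

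To see that $\inf\mathcal L=0$, order the samples by a small generic perturbation of the linear function in Proposition 9(3). The control samples come first, and only one of them has a non-zero label. So two consecutive samples share their label, and a step function with at most $N-2$ jumps fits the data. Steep sigmoids approximate it.

Lemma 10 and (6) show that $\max_x|f(x)|\ge G^{-C}(V+|c|)$ for all output parameters at the starting position, where $x$ runs over the samples. The linear system defining $\mathbf w_*$ is thus polynomially well conditioned and can be solved in polynomial time.

For the first statement, take a solution of the puzzle. For each move, shift the corresponding slider between $-2$ and $2$, and choose the output parameters by Lemma 11. The loss remains equal to $K$. During the last move, $v(E)$ reaches zero. From there, the last two segments in Appendix A lower the loss, and they can be arbitrarily short.

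For the second statement, consider an escape path of tolerance $\gamma$. By Lemma 12, it has a first time $t_1$ with $p_n=0$. The sets
$$Z_j=\{t\le t_1: p_j=0\text{ at time }t\}$$
are compact and pairwise disjoint, so they have positive mutual distances. We can therefore divide $[0,t_1]$ into finitely many intervals, say $R$, with the following properties. Each interval meets exactly one $Z_j$, consecutive intervals meet different ones, and no interior division point lies in any $Z_j$.

On an interval meeting $Z_j$, the other sliders keep their signs, and gate $j$ is open. So the signs at its two endpoints agree or differ by one move. The last interval shows that gate $n$ is open. This gives a solution with at most $R$ moves, and the claim on sign changes follows.

Choose a point of the relevant $Z_j$ in each interval. Between consecutive chosen times, one slider travels from $0$ to a position of absolute value greater than $1/2$. Before the first chosen time, a slider travels from $\pm2$ to $0$. The length is therefore at least $R/2$. ∎

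*Proof of Theorem 3.* We use the Chinese rings puzzle, with $z^0=0$, $g_1=0$, and
$$g_j(z)=(1-z_{j-1})+\sum_{i<j-1}z_i\qquad(j\ge2).$$
Its size is $G=n$. One may flip the first bit or the bit following the first $1$. The graph of moves is the path given by the reflected Gray code [20]. Along it, every odd-numbered move flips bit $1$, and bit $n$ is first flipped in move $2^{n-1}$. So every solution has at least $2^{n-1}$ moves and flips bit $1$ at least $2^{n-2}$ times. Theorem 7 with $N=\Theta(n)$ gives the result. ∎

*Proof of Theorem 5.* We reduce from independent set reconfiguration, which is PSPACE-complete [19]. An instance consists of a graph on $h$ vertices, an integer $k$, and two independent sets $I,I'$ of size at least $k$. The question is whether $I$ can be transformed into $I'$ by adding or removing one vertex at a time, through independent sets of size at least $k$. We may assume $0\le k<h$.

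Take $n=h+1$, and let the first $h$ bits start at the indicator vector of $I$. For $j\le h$, put
$$g_j(z)=\sum_{i\le h,\ i\ne j}(1-z_i)+h\sum_{i\text{ adjacent to }j}z_i-(h-1-k).$$
This gate is open exactly when no neighbor of $j$ is present and at least $k$ other vertices are present. Let $g_n$ be the Hamming distance of the first $h$ bits from the indicator vector of $I'$. The puzzle has polynomial size, and it is solvable exactly when the transformation exists. Apply Theorem 7.

If the puzzle is solvable, the region of $\mathbf w_*$ is non-attracting. If it is not, consider the connected component of $\{\mathcal L<K+\gamma\}$ containing $\mathbf w_*$. It is an open, path-connected neighborhood of the region, and no non-increasing path leaves it. By Theorem 7(2), the loss is at least $K$ on it. So the region is not non-attracting. ∎

## VII. Conclusion

For sigmoid networks with one hidden layer, the behavior of regions of local minima changes at an exact width. From $N-1$ neurons on, every suboptimal minimum has a short exit. At $N-2$ neurons, the region around a minimum can simulate an arbitrary puzzle with linear threshold gates. Leaving it can then require exponentially many steps, and deciding whether it can be left is PSPACE-hard. Below the threshold, a useful guarantee for escaping local minima must therefore restrict the data or allow larger increases of the loss.

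## Appendix: Proofs

### A. Short Escape Paths in Wide Networks

*Proof of Proposition 2.* The residual vector is non-zero. At a local minimum, it is orthogonal to the constant vector and to the $m$ activation vectors. These are at least $N$ vectors in a space of dimension $N-1$, so they are linearly dependent.

Scale a dependence so that its largest coefficient at a neuron, say neuron $j$, has absolute value one. The coefficient of the constant vector is then at most $m$ in absolute value. Move the output parameters along this dependence until $v_j=0$. The predictions do not change, and the segment has length at most $(m+1)|v_j|$.

The correlation $\sum_\alpha(f(x_\alpha)-y_\alpha)\sigma(b+u\cdot x_\alpha)$ is analytic in $(b,u)$. It is not identically zero: if the numbers $u\cdot x_\alpha$ are distinct, its terms have disjoint poles as functions of complex $b$. So an arbitrarily short second segment moves neuron $j$ to a point where the correlation is non-zero. The loss stays constant because $v_j=0$. Now $\partial\mathcal L/\partial v_j\ne0$, and an arbitrarily short third segment lowers the loss. ∎

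### B. Construction of a Block

*Proof of Lemma 8.* Constants in $O(\cdot)$ are absolute in this proof.

**Independent functions.** For $i\in\{0,1,2\}$, let $\mathcal P_i$ be the span of all products of $i$ functions from the list
$$1,\ t,\dots,t^5,\ s,\ \eta_1,\dots,\eta_5,\tag{7}$$
with $\mathcal P_0=\mathbb R$. Let $\varphi_1,\dots,\varphi_D$ be the functions
$$P(t,s,\eta)\,\sigma^{(i)}(-M+s+\beta\cdot\eta),$$
where $\beta\in\{0,1\}^5$, $i\le2$, and $P$ runs over the monomial basis of $\mathcal P_i$. The number $D$ is an absolute constant.

The derivatives $\partial_s\varphi_1,\dots,\partial_s\varphi_D$ are linearly independent. To see this, take a non-trivial combination of the $\varphi$'s. Choose a $\beta$ that occurs, and the largest $i$ that occurs with it, with polynomial coefficient $P$. Fix real $(t,\eta)$ such that $P(t,\cdot,\eta)\not\equiv0$ and the 32 numbers $\beta'\cdot\eta$ are distinct. At the infinitely many complex $s$ with $e^{-M+s+\beta\cdot\eta}=-1$, the chosen derivative of $\sigma$ has a pole of order $i+1$, and terms with $\beta'\ne\beta$ are regular. Since $P$ vanishes at only finitely many of these points, the combination has a pole. It is thus not constant in $s$.

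We can therefore fix $D$ rational points $(\bar t_k,\bar s_k,\bar\eta_k)$ in the box $\mathcal B=(1,2)\times(0,1)^6$, with distinct $\bar t_k$, such that the matrix
$$T=\big[\partial_s\varphi_l(\bar t_k,\bar s_k,\bar\eta_k)\big]_{l,k}$$
is invertible for $M=0$. Its entries are analytic functions of $e^{-M}$ on a neighborhood of $[0,1]$. So its determinant vanishes at most to finite order at $0$. Hence $\|T^{-1}\|\le e^{C_1M}$ for some constant $C_1\ge1$ and all large $M$. Put $\kappa=e^{-3C_1M}$ and $\tau=\kappa^2$.

**The samples.** We use $q=2D+128$ signed samples of two kinds.

- For each $k\le D$, take a sample of sign $+1$ at $(\bar t_k,\bar s_k+h_k,\bar\eta_k)$ and one of sign $-1$ at $(\bar t_k+\tau,\bar s_k,\bar\eta_k)$. Both have $\zeta=0$. The vector $h$ is chosen below.
- Take two clusters, one with $\zeta=1$ and $t_0=3$, the other with $\zeta=-1$ and $t_0=4$. Sample $i\in\{0,\dots,63\}$ of a cluster has $t=t_0+i\tau$, $s=d_i$ and $\eta=(0,0,0,0,-d_i)$. Here $d_0=\tau$, $d_3=-\tau$, and all other $d_i$ are zero. Its sign $\epsilon_i$ is $(-1)$ raised to the binary digit sum of $i$.

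Prouhet's identity [21] states that $\sum_{i=0}^{63}\epsilon_iP(i)=0$ for polynomials $P$ of degree at most five. Also, $\epsilon_0=\epsilon_3=1$. With $\tilde\xi=(1,\xi)$, each cluster therefore satisfies
$$\sum_i\epsilon_i\tilde\xi_i=0.\tag{8}$$
We order the samples with alternating signs, starting with $-1$, and list the two clusters first.

Let $\Phi(h)\in\mathbb R^D$ be the vector of signed sums of $\varphi_1,\dots,\varphi_D$ over all $q$ samples, ignoring $\zeta$. Then $\Phi(0)=O(\tau)$ and $\Phi'(h)=T+O(\|h\|)$. Let $\Phi^*$ have entry $0$ for the functions with $i\le1$, and entry $\int_{\mathcal B}P$ for those with $i=2$.

For large $M$, the map
$$h\mapsto h-T^{-1}(\Phi(h)-\kappa\Phi^*)$$
is a contraction of the ball of radius $e^{-3C_1M/2}$. Indeed, its derivative there is $O(e^{-C_1M/2})$, and it moves the origin by $O(e^{-2C_1M})$. Let $h$ be its fixed point. Iteration computes it in polynomial time.

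**The rest states.** At a rest state with $p=0$, the equation $\Phi(h)=\kappa\Phi^*$ says that $\psi$ and its gradient in the coordinates other than $p$ vanish. It also says that the Hessian in these coordinates is $\kappa$ times the Gram matrix of the functions (7) on $\mathcal B$. This Gram matrix is fixed and positive definite. Only the clusters depend on $p$.

Suppose $\beta_5=1$. All samples of a cluster have the same pre-activation $-M+\zeta p$. By (8), the cluster contributes nothing to the value or the gradient, for any $p$. Its Hessian is a bounded multiple of
$$\sum_i\epsilon_i\tilde\xi_i\tilde\xi_i^{\top}=\sum_i\epsilon_i(\tilde\xi_i-\tilde\xi_0)(\tilde\xi_i-\tilde\xi_0)^{\top}=O(\tau^2).$$
Since $\tau^2\ll\kappa$, statements 1 and 2 hold along the whole line.

Suppose $\beta_5=0$. The pre-activations in both clusters are $-M+d_i$, so their contributions to $\partial_p\psi$ cancel. Further,
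$$\partial_p^2\psi=2\big[\sigma''(-M+\tau)+\sigma''(-M-\tau)-2\sigma''(-M)\big]\ge\tau^2e^{-M}$$
for large $M$, because $\sigma^{(4)}(z)\sim e^z$ as $z\to-\infty$. By (8), a cluster contributes to the mixed derivatives the corresponding entries of
$$\zeta\Big(\big[\sigma''(-M+\tau)-\sigma''(-M)\big]\tilde\xi_0+\big[\sigma''(-M-\tau)-\sigma''(-M)\big]\tilde\xi_3\Big)=O(\tau^2).$$
The Schur complement in the coordinate $p$ is thus at least $\tau^2e^{-M}-O(\tau^4/\kappa)\ge\tau^2e^{-M}/2$. This proves statement 2. Statement 3 and the separation of the $t_k$ follow from the choice of the samples. ∎

### C. Construction of the Data Set

*Proof of Proposition 9.* Apply Lemma 8 with $M=O(\log G)$ so large that $\sigma(7-M)\le\varepsilon/4$. Write incoming weights as $\omega=(b,w_1,\dots,w_J)$, and put
$$\rho_0(\omega)=\sum_{i=1}^J\psi(b,w_i).$$
A **rest point** is an $\omega$ for which every $(b,w_i)$ is a rest state. At a rest point, $\rho_0$ and its gradient vanish. Its Hessian is at least $G^{-C}I$ in all coordinates other than the released $p$'s.

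We use one more parameter $\lambda=C_2\log G$, where the constant $C_2$ is chosen last. The symbol $\Pi$ denotes quantities bounded by $(G\lambda)^C$, with $C$ independent of $C_2$. So $\Pi e^{-\lambda}$ can be made smaller than any prescribed power of $1/G$.

**Roles of the bits.** For $l\in\{1,2,3\}$, bit $\beta_l$ of block $i$ is the **kill bit** $(i,l)$. The $J$ bits $\beta_4$ are distributed as follows:

- $3(q+1)$ of them are the **offset bits** $(l,k)$, with $l\in\{1,2,3\}$ and $0\le k\le q$;
- the other $2n+3$ are **private bits** of the registers, of $U$, of $E$, and of $F_2$.

The private bit of slider $S_j$ is $\beta_5$ in block $j$. The kill and offset bits with index $l$ are the **code bits of copy $l$**.

**Anchors.** The anchors are indexed by triples $(i,l,k)$ with $i\le J$, $l\le3$ and $1\le k\le q$, in lexicographic and cyclic order. Since $q$ is even, anchor $(i,l,k)$ has sign $(-1)^k$.

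For each code bit $\chi$ and each block $i$, we will choose a polynomial $\pi_{\chi,i}$ of degree at most five without constant term. Anchor $(i,l,k)$ is the input $\xi_k$ placed in block $i$, with $\pi_{\chi,i}(t_k)$ added to the input coordinate of every code bit $\chi$ of copy $l$. Its pre-activation is
$$b+w_i\cdot\xi_k+\sum_{\chi}\beta_\chi\,\pi_{\chi,i}(t_k).$$
Consequently,
$$\rho(\omega)=\sum_{l=1}^3\rho_0(L_l\omega),$$
where the linear map $L_l$ adds multiples of the code bits of copy $l$ to the weights $a_1,\dots,a_5$ of the blocks. It fixes every point whose code bits of copy $l$ vanish. Since $(L_l-I)^2=0$, its inverse is $2I-L_l$.

The coefficients of all $\pi_{\chi,i}$ will be at most $\Pi$. So $L_l$, its inverse, and the derivatives of $\rho$ up to order three are bounded by $\Pi$.

**Neurons other than fillers.** Let $\Omega_X$ consist of the rest points at which the private bit of $X$ is $1$ and all other bits are $0$. This is a line for a slider and a point otherwise. All three maps $L_l$ fix it pointwise. Hence $\rho$ and its gradient vanish on $\Omega_X$, and the Hessian transverse to $\Omega_X$ is at least $I/\Pi$, uniformly.

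By Lemma 8(3), the activations on the anchors are at most $\varepsilon/4$, except for slider $S_j$ on the clusters of block $j$. There they equal $\sigma(-M+p_j)$ or $\sigma(-M-p_j)$. We take these values as $\phi_{\alpha j}$, and put $\phi_{\alpha j}=0$ elsewhere. Each cluster is a run of even length starting at an odd index. So the $\phi_{\alpha j}$ have the three properties stated after the table.

**Fillers.** Filler $F_\alpha$ is to be active on anchors $\alpha$ and $\alpha+1$. We say that it **touches** the copies containing them. By the chosen order, it touches one or two copies. In a touched copy $l$, its anchors lie in a single block $i$ and have the indices
$$I_k=\{k,k+1\}\cap\{1,\dots,q\}$$
for some $0\le k\le q$. Each such triple $(i,l,k)$ belongs to exactly one filler.

Let $\omega^0_\alpha$ be the following rest point. For each triple $(i,l,k)$ of $F_\alpha$, set the offset bit $(l,k)$ and all kill bits $(i',l)$ with $i'\ne i$ to $1$. For $F_2$, also set its private bit to $1$. All other bits are $0$.

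Introduce parameters $\vartheta\in[-\frac12,\frac12]^K$. For the offset bit $\chi=(l,k)$, put
$$\pi_{\chi,i}(t)=t\Big(\ell(t)-\Gamma\prod_{k'\in I_k}(t-t_{k'})^2\Big).$$
Here $\ell$ has degree less than $|I_k|$. If $(i,l,k)$ belongs to $F_\alpha$, we choose $\ell$ so that $\omega^0_\alpha$ has pre-activation $\lambda+\vartheta_\alpha$ at anchor $\alpha$ and $\lambda$ at anchor $\alpha+1$, as far as these anchors lie in copy $l$.

The $t_k$ are separated by at least $1/\Pi$. So the coefficients of $\ell$ are at most $\Pi$, and some $\Gamma\le\Pi$, independent of $\vartheta$, gives $\pi_{\chi,i}(t_{k'})\le-2\lambda-7$ for all $k'\notin I_k$.

For the kill bit $\chi=(i,l)$, put $\pi_{\chi,i}(t)=-\Gamma't$ and $\pi_{\chi,i'}=0$ for $i'\ne i$. With a sufficiently large $\Gamma'\le\Pi$, every anchor of a touched copy, other than $\alpha$ and $\alpha+1$, has pre-activation at most $-2\lambda$ at $\omega^0_\alpha$. In the untouched copies the activations are at most $\varepsilon/4$.

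At $\omega^0_\alpha$, each untouched copy contributes value zero, gradient zero, and a Hessian of at least $I/\Pi$ to $\rho$. There is at least one such copy. The touched copies contribute at most $\Pi e^{-\lambda}$ to the gradient and the Hessian. Thus $\rho$ is strongly convex on a ball of radius $1/\Pi$ around $\omega^0_\alpha$. Its minimizer $\omega_\alpha(\vartheta)$ in this ball depends smoothly on $\vartheta$ and lies within $\Pi e^{-\lambda}$ of the center.

**Making the values exactly zero.** Put
$$\Theta_\alpha(\vartheta)=(-1)^\alpha e^\lambda\rho(\omega_\alpha(\vartheta)).$$
We have $\rho(\omega^0_\alpha)=(-1)^\alpha[\sigma(\lambda+\vartheta_\alpha)-\sigma(\lambda)]\pm\Pi e^{-2\lambda}$. Minimizing changes this by at most $\Pi e^{-2\lambda}$. Therefore
$$\Theta_\alpha=1-e^{-\vartheta_\alpha}\pm\Pi e^{-\lambda}.\tag{9}$$
We claim that also
$$\frac{\partial\Theta_\alpha}{\partial\vartheta_{\alpha'}}=\mathbf 1[\alpha=\alpha']\,e^{-\vartheta_\alpha}\pm\Pi e^{-\lambda}.\tag{10}$$

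Since $\omega_\alpha$ is a critical point, we may differentiate with $\omega$ held fixed. The parameter $\vartheta_{\alpha'}$ enters a single polynomial $\pi_{\chi,i}$, where $\chi$ is an offset bit of some copy $l$. The derivative of $\rho$ is
$$\beta_\chi\sum_{k=1}^q(-1)^k\,\sigma'\big(\omega_\alpha(x_{(i,l,k)})\big)\,\frac{\partial\pi_{\chi,i}(t_k)}{\partial\vartheta_{\alpha'}}.$$
There are three cases.

- If $F_\alpha$ does not touch copy $l$, then $|\beta_\chi|\le\Pi e^{-\lambda}$. The sum is a directional derivative of $\rho_0$ within $\Pi e^{-\lambda}$ of a rest point, so it is also at most $\Pi e^{-\lambda}$.
- If $F_\alpha$ touches copy $l$ and $\alpha'\ne\alpha$, then either $|\beta_\chi|\le\Pi e^{-\lambda}$ or block $i$ of this copy contains neither anchor of $F_\alpha$. The factors $\sigma'$ are $O(e^{-\lambda})$ in the first situation and $O(e^{-2\lambda})$ in the second.
- If $\alpha'=\alpha$, anchor $\alpha$ contributes $(-1)^\alpha e^{-\lambda-\vartheta_\alpha}\pm\Pi e^{-2\lambda}$. Anchor $\alpha+1$ contributes nothing, and the others contribute at most $\Pi e^{-2\lambda}$.

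This proves (10). By (9) and (10), the map $\vartheta\mapsto\vartheta-\Theta(\vartheta)$ has Lipschitz constant at most $3/4$ in the maximum norm and moves the origin by less than $1/8$. It is therefore a contraction of $[-\frac12,\frac12]^K$. Fix its fixed point $\vartheta$, and put $\Omega_{F_\alpha}=\{\omega_\alpha(\vartheta)\}$. Then $\rho$ vanishes at each filler.

**Control samples.** These inputs are zero except in the coordinates of the private bits and in the coordinates $\zeta$ of the first $n$ blocks.

To realize a constant entry of the table at a neuron with a private bit, first move the entry to the nearest point $e_0$ of $[\varepsilon/4,1-\varepsilon/4]$. Then set the input coordinate of that bit to $M+\sigma^{-1}(e_0)$.

To realize $A_j$ or $B_j$, set the coordinate of the private bit of $S_j$ to $M+\Lambda$. Set $\zeta$ in block $j$ to $\Lambda$ or $-\Lambda$, respectively. In all other cases $\zeta=0$. Fillers without a private bit have pre-activation $-M$ at their rest points.

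**Conclusion.** For large $C_2$, the activations on every $\Omega_X$ are within $\varepsilon/2$ of the table. The inputs and the third derivatives of $\rho$ are polynomially bounded, and the transverse Hessians are inverse polynomial. So there is an inverse polynomial radius $\varrho$ for which the activations change by at most $\varepsilon/2$ within the tubes, and
$$\rho(\omega)\ge G^{-C}\operatorname{dist}(\omega,\Omega_X)^2$$
holds there. This proves statements 1 and 2. For statement 3, take the sum of the coordinates $t$ over all blocks.

Every number was obtained from an explicit formula, from a contraction, or by minimizing a polynomially well-conditioned strongly convex function. All of them can therefore be computed in polynomial time. ∎
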